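# Pure Random Search Is Asymptotically Optimal among Passive Algorithms for Rough Isotropic Gaussian Fields on High-dimensional Tori and Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare passive algorithms for minimizing a Gaussian random function on the $d$-dimensional torus or sphere, under an isotropic prior whose variogram is valid in all dimensions. For Lévy's Brownian motion, and for all priors with fractional Brownian roughness, we prove two results. First, once $L=\min(d,\log n)$ is large, pure random search with $\lceil(1+e^{-c\sqrt L})n\rceil$ observations has mean error no larger than that of any passive algorithm with $n$ observations. Second, on a torus of any fixed dimension, some deterministic composite algorithm is strictly better than pure random search in the limit. For all other nonlinear priors of the class, including smooth ones, the first result holds with a factor $1+o(1)$ as $n\to\infty$, provided that $n$ is at most exponential in $d$.

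**Key words:** Gaussian random fields, Multi-dimensional global optimization, Passive algorithms, Random search

## 1. Introduction

A passive (non-adaptive) algorithm for global minimization fixes its observation points before it sees any function value, and reports the smallest value observed. We judge it by the mean difference between this value and the global minimum of a random objective function. The algorithm is *composite* if its observation sets are nested, so that the number $n$ of observations need not be known in advance [17]. The simplest composite algorithm is pure random search, which draws its points independently from one distribution. This paper asks how much any arrangement of points can gain over pure random search in more than one dimension.

For Brownian motion on $[0,1]$ the gain is substantial. The best passive algorithms have error of order $n^{-1/2}$ [13]. The limiting constant is $0.6623$ for the best random algorithm [1] and $0.5457$ for the non-composite algorithm of Calvin [6], so random search needs about 47% more observations. Al-Mharmah and Calvin [2] showed that most of this loss can be avoided without giving up compositeness: their deterministic composite algorithm has upper limit $0.5705$. Their analysis uses a decomposition of the path at its minimum, and they point out that it therefore yields no comparison in higher dimensions.

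In high dimensions the comparison should be made in numbers of observations, since the error decays like $n^{-\alpha}$ with $\alpha$ of order $1/d$. An elementary lower bound on the error comes from pretending that two observations never fall in the same near-optimal set. If the volume of that set is a power of the tolerance, this bound leaves room to save a factor $\Gamma(2+\alpha)^{1/\alpha}$ in observations, which tends to about $1.53$ as $\alpha\to0$. It thus allows a gain as large as the one-dimensional one.

Our main result is that this gain disappears. We work on the periodic unit cube and on the sphere, with isotropic Gaussian priors whose variogram is valid in all dimensions. Call such a prior *rough* if its variogram is of order $r^{2H}$ with $0<H<1$. The basic example is Lévy's multi-parameter Brownian motion.

- For rough priors and large $L=\min(d,\log n)$, no passive algorithm, composite or not, saves more than a factor $1+e^{-c\sqrt L}$ over pure random search (Theorem 4.3). There is no upper limit on $n$, so this covers the regime $n\to\infty$ studied in [2].
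- For every nonlinear prior of the class, including the squared exponential and all Matérn priors, the factor tends to $1$ as $n\to\infty$ subject to $n\le e^{bd}$, for any fixed $b$ (Theorem 4.4).
- For rough priors on the periodic cube of any fixed dimension, a deterministic composite algorithm has limiting performance strictly better than the best random algorithm (Theorem 4.5).

The conclusion of [2] therefore holds in every dimension, but the costs of randomness and of compositeness both vanish faster than any power of $1/d$. We do not treat domains with boundary, or priors that are not rough when $n$ is superexponential in $d$. Our constants are not explicit.

Bergstra and Bengio [4] argued that random search is preferable to a grid when few coordinates matter. Here all directions matter equally, and the comparison is with every design. The closest mathematical questions concern sublevel sets that are balls or caps. Zador's bounds for quantization [16] differ by the factor displayed above, and optimal random quantizers are studied in [12]. Hoehner and Kur [9] proved that random caps are asymptotically optimal among antipodal partial coverings of the sphere when $n\to\infty$ and $\log n=o(\sqrt d)$. Those results do not apply to the irregular sublevel sets of a random field. In one dimension, Mönch [11] has obtained the local limit of fractional Brownian motion at its extremum for $H<1/2$.

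We avoid local limits altogether by splitting the field according to scale. The fine scales act as independent observation noise. An identity for the gradient of the coarse part, combined with the isoperimetric inequality, shows that this noise is much larger than the spacing between the best values. The noise then destroys the benefit of arranging the points carefully. The principle that independent perturbations produce mixed Poisson configurations is classical; see Liggett [10]. We also use Slepian's comparison method [15], an estimate in the spirit of the anti-concentration bounds of [7], and the advantage of stratified over independent sampling [17].

Section 2 fixes the model. Section 3 contains the geometric facts and the decomposition of the field. The algorithms are compared in Section 4, and two longer proofs are given in the appendix.

## 2. Notation and terminology

The domain $D$ is either the unit sphere in $\mathbb R^{d+1}$ or the torus $\mathbb T^d$. The torus is the cube $[0,1)^d$ with opposite faces identified, and we place it in the unit sphere of $\mathbb R^{2d}$ by the map
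$$t\mapsto d^{-1/2}(\cos2\pi t_j,\ \sin 2\pi t_j)_{j\le d}.$$
The distance $|s-t|$ and the inner product $\langle s,t\rangle$ are those of the ambient space. The gradient $\nabla$ and the Laplacian $\Delta$ are those of $D$, and $\mu$ is the uniform probability measure. Rotations of the sphere, or translations of the torus, form a compact group $\mathcal G$ that acts transitively on $D$.

The objective function $X$ is a centered Gaussian field with continuous paths and variogram $E(X(s)-X(t))^2=\gamma(|s-t|)$, where
$$\gamma(r)=\beta r^2+2\int_{(0,\infty)}(1-e^{-\lambda r^2})\,\nu(d\lambda).\tag{1}$$
Here $\beta\ge0$, $\nu\ne0$, and $\int\min(1,\lambda)\,\nu(d\lambda)<\infty$. The function $\gamma$ does not depend on $d$. By Schoenberg's theorem [14], (1) describes all continuous isotropic variograms that are valid in every Euclidean dimension, except $\beta r^2$, which belongs to a linear objective function. The prior is *rough* if, for some $0<H<1$ and positive constants $c,C$,
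$$c\,r^{2H}\le\gamma(r)\le C\,r^{2H},\qquad 0<r\le2.\tag{2}$$
Examples are Lévy's Brownian motion ($\gamma(r)=r$), its fractional versions ($\gamma(r)=r^{2H}$), and the Matérn priors with smoothness less than $1$.

Errors depend only on the variogram. We may therefore assume that the law of $X$ is $\mathcal G$-invariant, for instance by using the covariance
$$\beta\langle s,t\rangle+\int\bigl(e^{-\lambda|s-t|^2}-e^{-2\lambda}\bigr)\nu(d\lambda)=\beta\langle s,t\rangle+\sum_{p\ge1}\langle s,t\rangle^p\int e^{-2\lambda}\frac{(2\lambda)^p}{p!}\,\nu(d\lambda).\tag{3}$$
Since $X$ and $-X$ have the same law, the mean error of a finite observation set $T$ is
$$e(T)=E\Bigl(\min_TX-\min_DX\Bigr)=E\max_DX-w(T),\qquad w(T)=E\max_TX.\tag{4}$$
The proofs are written in terms of maxima. Let $e_n^*$ be the infimum of $e(T)$ over all sets of $n$ points. It bounds from below the error of every passive algorithm with $n$ observations, deterministic or randomized, composite or not.

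Let $U_1,U_2,\dots$ be independent points with law $\mu$. Pure random search has mean error
$$\bar e_n=E\max_DX-w_n,\qquad w_n=E\max_{i\le n}X(U_i).$$
With $V(u)=\mu\{X>u\}$ we have $w_{n+1}-w_n=E\int V(1-V)^n\,du$, so $w_n$ is concave in $n$.

The uniform law is the best sampling distribution. Indeed, for another law $\mu'$, the probability that all $n$ values are at most $u$ is $E(1-\mu'\{X>u\})^n$. Averaging over $\mathcal G$ and applying Jensen's inequality shows that this is at least $E(1-V(u))^n$.

We write $L=L(n)=\min(d,\log n)$, and $\varphi,\Phi$ for the standard normal density and distribution function. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\gamma$ and may change from line to line.

## 3. Probabilities and field decomposition

We first record two properties of the domain. Let $\mu^+(A)$ be the boundary measure of a set $A$, normalized in the same way as $\mu$, and define the decreasing function
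$$J(v)=v^{-1/d}\sqrt{\min(d,\log(1/v))},\qquad 0<v\le\tfrac12 .$$

**LEMMA 3.1.** *There are absolute constants $C_0$ and $c$ such that*
$$\mu\{s:|s-t|\le r\}\le(C_0r)^d\tag{5}$$
*for all $t\in D$ and $r>0$, and such that every set $A$ with smooth boundary and measure $v\in(0,1/2]$ satisfies*
$$\mu^+(A)\ge c\sqrt d\;vJ(v).\tag{6}$$

*Proof.* The geodesic distance is at most $\frac\pi2|s-t|$. A geodesic ball of radius $x$ has at most the Euclidean volume, which is at most $(2\pi e/d)^{d/2}x^d$. The volume of $D$ is at least $(c/\sqrt d)^d$. This gives (5).

Both domains satisfy
$$\mu^+(A)\ge c\sqrt d\,\varphi(\Phi^{-1}(v))\ge c\sqrt d\,v\sqrt{\log(1/v)}.$$
For the sphere with $d\ge2$, this is the Bakry–Ledoux inequality [3] for Ricci curvature $d-1$. For the torus, which includes the circle, it follows from the Gaussian isoperimetric inequality, because the map $x\mapsto(\Phi(x_j))_{j\le d}$ carries Gaussian measure to $\mu$ and is $\sqrt{2\pi/d}$-Lipschitz. This proves (6) for $v\ge e^{-d}$.

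Both domains also have nonnegative Ricci curvature and geodesic diameter $\pi$. By the Brunn–Minkowski inequality for such manifolds [8], applied to $A$ and $D$, the $\pi\epsilon$-neighborhood of $A$ has measure at least $((1-\epsilon)v^{1/d}+\epsilon)^d$. Hence $\mu^+(A)\ge(d/\pi)v^{1-1/d}(1-v^{1/d})$, which proves (6) for $v\le e^{-d}$. ∎

A *splitting* is a pair of independent, continuous, centered, $\mathcal G$-invariant Gaussian fields $Z$ and $W$ with the following properties.

- The sum $Z+W$ has variogram $\gamma$, so that we may take $X=Z+W$.
- The field $Z$ has $C^\infty$ paths, and its derivative in each unit tangent direction has variance at most $\kappa$.
- The field $W$ has covariance $\sigma^2k(s,t)$, where $\sigma>0$, $k(t,t)=1$ and $k\ge0$.

For $0<\rho\le1$, let $Z_\rho$ have covariance (3) with $\nu$ restricted to $\lambda\le\rho^{-2}$. This covariance is analytic, so $Z_\rho$ is smooth. Let $W_\rho$ have covariance $\int_{\lambda>\rho^{-2}}e^{-\lambda|s-t|^2}\nu(d\lambda)$. If $W_\rho\neq0$, the pair is a splitting with
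$$\sigma_\rho^2=\nu((\rho^{-2},\infty)),\qquad \kappa_\rho=\beta+2\int_{\lambda\le\rho^{-2}}\lambda\,\nu(d\lambda),\qquad k(s,t)\le e^{-|s-t|^2/\rho^2}.\tag{7}$$

**LEMMA 3.2.** *For every prior, $\sigma_\rho^2+\rho^2\kappa_\rho/2\le\gamma(\rho)$. For a rough prior,*
$$c\rho^H\le\sigma_\rho\le C\rho^H,\qquad \kappa_\rho\le C\sigma_\rho^2/\rho^2.\tag{8}$$

*Proof.* The first claim follows from $1-e^{-x}\ge\min(1,x)/2$. For a rough prior it gives $\sigma_\rho^2\le C\rho^{2H}$ and $\kappa_\rho\le C\rho^{2H-2}$. For $0<\theta<1$ we then have
$$c(\theta\rho)^{2H}\le\gamma(\theta\rho)\le\theta^2\rho^2\kappa_\rho+2\sigma_\rho^2\le C\theta^2\rho^{2H}+2\sigma_\rho^2 .$$
Since $H<1$, a small fixed $\theta$ yields $\sigma_\rho\ge c\rho^H$. ∎

We will replace $W$ by independent noise. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and put
$$M_n=\max_{i\le n}\,(Z(U_i)+\sigma\xi_i),\qquad \tilde w_n=\tilde w_n(Z,\sigma)=EM_n .$$
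This mean is convex and nondecreasing in $\sigma\ge0$, and concave in $n$.

The effect of the replacement is computed with Slepian's identity [15]. Let $Y$ be a centered Gaussian vector with nonsingular covariance. Then $E\max_lY_l$ is a function of the numbers $\Gamma_{ij}=E(Y_i-Y_j)^2$, $i<j$. It is homogeneous of degree $1/2$, and
$$\frac{\partial E\max_l Y_l}{\partial\Gamma_{ij}}=\frac{\tau_{ij}}2,\qquad \tau_{ij}=\int p_{ij}(u,u)\,P\Bigl(\max_lY_l\le u\Bigm|Y_i=Y_j=u\Bigr)du,\tag{9}$$
where $p_{ij}$ is the density of $(Y_i,Y_j)$.

We apply (9), conditionally on the $U_i$, to
$$Y_i^\theta=Z(U_i)+\sqrt{1-\theta}\,W(U_i)+\sigma\sqrt\theta\,\xi_i,\qquad i\le n,\quad 0<\theta\le1 .$$
Here $\Gamma_{ij}=\gamma(|U_i-U_j|)+2\theta\sigma^2k(U_i,U_j)$. Given $(Z,W)$, the $Y_i^\theta$ are independent with a common distribution function $F$. Let $f(t,u)$ be the conditional density of $Y^\theta_1$ given also $U_1=t$, so that $F'(u)=\int f(t,u)\mu(dt)$. The mean of $\sum_{i\ne j}\tau_{ij}\delta_{(U_i,U_j)}$ is the measure
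$$\mathcal T_\theta(ds,dt)=n(n-1)\,E\Bigl[\int f(s,u)f(t,u)F(u)^{n-2}\,du\Bigr]\mu(ds)\mu(dt).\tag{10}$$
Put $g_n=\mathcal T_1(D\times D)$. Differentiation in $\theta$, differentiation in $\sigma$, and Euler's relation for homogeneous functions give, respectively,
$$\tilde w_n-w_n=\frac{\sigma^2}2\int_0^1\!\!\int k\,d\mathcal T_\theta\,d\theta,\tag{11}$$
$$\frac{\partial}{\partial\sigma}\tilde w_n(Z,\sigma)=\sigma g_n,\tag{12}$$
$$\int\gamma(|s-t|)\,d\mathcal T_\theta\le2E\max_{i\le n}Y_i^\theta .\tag{13}$$

**LEMMA 3.3.** *For every splitting, every $n\ge2$, $\eta>0$ and $t\in D$,*
$$0\le\tilde w_n-w_n\le\sigma\Bigl(2\eta+n\int k(s,t)\,e^{-\eta^2/2k(s,t)^2}\mu(ds)\Bigr),\tag{14}$$
$$\tilde w_j-\tilde w_n\ge\frac{c\,(j-n)}{n\,g_n}\qquad(n\le j\le2n).\tag{15}$$
*If every section $\{s:(s,t)\in A\}$ of a set $A\subset D\times D$ has measure at most $v$, then*
$$\mathcal T_\theta(A)\le nv/(\sigma\sqrt\theta).\tag{16}$$

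*Proof.* For all real $z$ and all $x\ge0$,
$$\varphi(z)\le2x\Phi(z)+e^{-x^2/2}.$$
The second term suffices if $x\le1$ or $z\le-x$. Otherwise $\varphi(z)/\Phi(z)\le\varphi(x)/\Phi(-x)\le x+1/x\le2x$.

Take $x=\eta/k(s,t)$ where $k(s,t)>0$, and denote by $I$ the integral in (14), which does not depend on $t$. We obtain
$$n\int k(s,t)f(s,u)\,\mu(ds)\le\frac{2\eta\,n(1-F(u))+nI}{\sigma\sqrt\theta}.$$
Both $1$ and $n(1-F)$ have integral $1$ with respect to $(n-1)F^{n-2}dF$. Therefore $\int k\,d\mathcal T_\theta\le(2\eta+nI)/(\sigma\sqrt\theta)$, and (11) gives (14). The same calculation with $f\le1/(\sigma\sqrt\theta)$ gives (16).

For (15), take $\theta=1$. By the Cauchy–Schwarz inequality,
$$(\tilde w_{2n+1}-\tilde w_{2n})\frac{g_n}{n(n-1)}=E\!\int F^{2n}(1-F)\,du\cdot E\!\int F^{n-2}(F')^2du\ge\Bigl(\int_0^1x^{3n/2-1}\sqrt{1-x}\,dx\Bigr)^2\ge\frac c{n^3}.$$
Concavity in the sample size completes the proof. ∎

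## 4. Algorithms and error analysis

The first step compares an arbitrary observation set with random search in the noisy model.

**THEOREM 4.1.** *There is an absolute constant $n_0\ge3$ with the following property. Let $(Z,W)$ be a splitting, let $n\ge n_0$, and suppose that*
$$1\le a\le\sqrt L,\qquad a\sqrt\kappa\le C_1\sigma\sqrt L\;n^{1/d}.\tag{17}$$
*Then every set $T$ of $n$ points satisfies*
$$w(T)\le\tilde w_n+C\sigma e^{-ca^2},\tag{18}$$
*and*
$$\tilde w_{n+1}(Z,\sigma)-\tilde w_n(Z,\sigma)\le C\sigma/n,\tag{19}$$
*where $c$ and $C$ depend only on $C_1$. Inequality (19) does not involve $W$, and holds for every $\sigma$ that satisfies (17).*

The proof is in the appendix. The idea is that a regular design can beat random search only by making sure that it contains points with an appreciable chance of being best. Under (17), with $a$ large, there are hardly any such points: the winner typically owes its position to a noise value at least of order $a$.

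For rough priors, the scale of the splitting can be chosen so that the errors in (14) and (18) are both small. Part (c) of the next lemma is the step that allows $n$ to be arbitrarily large.

**LEMMA 4.2.** *Let the prior be rough and let $n\ge n_0$. Put $\rho=\rho(n)=n^{-1/d}L^{-1/4}$, and use the splitting $(Z_\rho,W_\rho)$, with $\sigma=\sigma_\rho$. Then:*

(a) *$w(T)\le\tilde w_n+C\sigma e^{-c\sqrt L}$ for every set $T$ of $n$ points;*

(b) *$0\le\tilde w_j-w_j\le C\sigma e^{-c\sqrt L}$ for $2\le j\le2n$;*

(c) *$g_n\le CL/\sigma$;*

(d) *$\bar e_n\le Cd\,n^{-H/d}$.*

*Proof.* (a) By (8), condition (17) holds with $a=L^{1/4}$. For later use, note that it remains true if the sample size or the noise level is increased.

(b) Let $r=n^{-1/d}/(eC_0)$, $x=r^2/\rho^2=c\sqrt L$, and $\eta=e^{-x/2}$. By (5), a ball of radius $r$ has measure at most $e^{-L}/n$. For $i\ge1$, a ball of radius $(i+1)r$ has measure at most
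$$\min(n,(i+1)^d)/n\le(e(i+1))^L/n.$$
If $|s-t|>ir$, then (7) gives $\eta^2/k(s,t)^2\ge e^{i^2x}\ge c\,i^8L^2$. Thus (14) yields
$$\frac{\tilde w_j-w_j}{\sigma}\le2\eta+2e^{-L}+2\sum_{i\ge1}(e(i+1))^Le^{-ci^8L^2}\le Ce^{-c\sqrt L}.$$

(c) For $n\ge3$ define
$$b(n)=\frac{\tilde w_n(Z_{\rho(n)},2\sigma_{\rho(n)})-w_n}{\sigma_{\rho(n)}} .$$
By (12), convexity in $\sigma$, and $\tilde w_n\ge w_n$, we have $\sigma g_n\le b(n)$. It suffices to prove $b(n)\le CL$.

By (8), we can fix $K\ge4$, depending only on $\gamma$, such that $\sigma_{\rho'}\ge3\sigma_\rho$ whenever $K\rho/2\le\rho'\le1$. Put $n_1=\max(n_0,e^d)$. Since $\tilde w_n(Z_\rho,0)\le w_n$, we always have $b(n)\le2\sqrt{2\log n}$. This proves the claim for $n\le K^dn_1$.

For larger $n$, let $m=\lceil n/K^d\rceil$, $\rho'=\rho(m)$ and $\sigma'=\sigma_{\rho'}$. Then $L(m)=L(n)=d$ and $K/2\le\rho'/\rho\le K$, so $3\sigma\le\sigma'\le C\sigma$. Put
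$$\sigma''=\sqrt{\sigma'^2+3\sigma^2},\qquad \theta=\frac{3\sigma^2}{2\sigma'^2},$$
so that $\sigma'\le\sigma''\le(1+\theta)\sigma'$ and $\theta<1$.

Up to a random constant, $Z_\rho$ is the sum of $Z_{\rho'}$ and an independent field with nonnegative covariance and variance $\sigma'^2-\sigma^2$. By (9), replacing that field by independent noise can only increase the expected maximum. Using this fact and then (19) for the sample sizes $m,\dots,n-1$, we get
$$\tilde w_n(Z_\rho,2\sigma)\le\tilde w_n(Z_{\rho'},\sigma'')\le\tilde w_m(Z_{\rho'},\sigma'')+Cd\,\sigma' .$$
Convexity in the noise level and part (b) for $m$ give
$$\tilde w_m(Z_{\rho'},\sigma'')\le(1-\theta)\tilde w_m(Z_{\rho'},\sigma')+\theta\,\tilde w_m(Z_{\rho'},2\sigma')\le w_m+C\sigma'+\theta\sigma' b(m).$$
Since $w_m\le w_n$ and $\theta\sigma'/\sigma\le1/2$, it follows that
$$b(n)\le\tfrac12b(m)+Cd .$$
By induction, $b(n)\le Cd=CL$.

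(d) By (b) and (19),
$$w_{2n}-w_n\le\tilde w_{2n}-\tilde w_n+C\sigma\le C\sigma\le Cn^{-H/d}.$$
Apply this to $n,2n,4n,\dots$ and add, noting that $w_n\to E\max_DX$. ∎

These estimates lead to the main theorem.

**THEOREM 4.3.** *Let $D$ be the torus or the sphere, and let the prior satisfy (1) and (2). There are constants $c>0$ and $L_0$, depending only on $\gamma$, such that the following holds. If $L=\min(d,\log n)\ge L_0$ and $\epsilon=e^{-c\sqrt L}$, then*
$$\bar e_{\lceil(1+\epsilon)n\rceil}\le e_n^*\qquad\text{and}\qquad(1-\epsilon)\,\bar e_n\le e_n^*\le\bar e_n.\tag{20}$$

*Proof.* Use the splitting of Lemma 4.2, and let $\delta=C\sigma e^{-c_0\sqrt L}$ bound the error terms in (a) and (b). By (15) and (c), for $n\le j\le2n$ and any set $T$ of $n$ points,
$$w_j\ge\tilde w_j-\delta\ge\tilde w_n+\frac{c\sigma(j-n)}{Ln}-\delta\ge w(T)+\frac{c\sigma(j-n)}{Ln}-2\delta.\tag{21}$$
Let $\epsilon=e^{-c_0\sqrt L/2}$ and $j=\lceil(1+\epsilon)n\rceil$. If $L_0$ is large enough, then $c\sigma\epsilon/L\ge2\delta$, so $w_j\ge w(T)$. By (4), this is the first assertion.

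Taking $j=n$ in (21) gives $\bar e_n-e_n^*\le2\delta$. Taking $j=2n$ and using $\tilde w_n\ge w_n$ gives
$$\bar e_n\ge w_{2n}-w_n\ge c\sigma/L-\delta.$$
Hence $\bar e_n-e^*_n\le\epsilon\bar e_n$ when $L_0$ is large. Finally, $e_n^*\le\bar e_n$ because $\bar e_n$ is an average of values $e(T)$. ∎

Roughness can be dropped if the number of observations is at most exponential in the dimension.

**THEOREM 4.4.** *Let $D$ be the torus or the sphere, and let the prior satisfy (1). For every $b>0$ and $0<\epsilon\le1$ there is $n_2=n_2(\gamma,b,\epsilon)$ such that*
$$\bar e_{\lceil(1+\epsilon)n\rceil}\le e_n^*\qquad\text{whenever}\quad n_2\le n\le e^{bd}.$$

*Proof.* In this proof constants may depend on $b$. We have $L\le\log n\le CL$, so $L\to\infty$ with $n$. Put
$$\rho=1/\log L,\qquad \sigma_1^2=(\log L)^4/L,$$
and let $p$ be the least even integer that is at least $\sqrt{\log L}$.

Since $\nu\ne0$, formula (3) shows that for large $L$ the coefficient of $\langle s,t\rangle^p$ in the covariance of $Z_\rho$ is at least $c^p/p!\ge L^{-1/2}\ge\sigma_1^2$. Move the term $\sigma_1^2\langle s,t\rangle^p$ from the covariance of $Z_\rho$ to that of $W_\rho$. As $p$ is even, the result is a splitting. By Lemma 3.2, it has $\sigma_1\le\sigma\le C$ and $\kappa\le C(\log L)^2$. Thus (17) holds with $a=\log L$, and (18) gives
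$$w(T)\le\tilde w_n+o(L^{-1/2})\tag{22}$$
uniformly over sets $T$ of $n$ points.

Fix $r\in(0,1]$ with $C_0r\le e^{-2b}$. Call a pair $(s,t)$ *near* if $|s-t|\le r$ or $|s+t|\le r$, and *far* otherwise. For far pairs,
$$\sigma^2k(s,t)\le Ce^{-r^2(\log L)^2}+\sigma_1^2(1-r^2/2)^p=o(1/L).$$

Consider any sample size $j$ with $n\le j\le2n$. Since $-t\in D$, (5) shows that the set of near pairs has sections of measure at most $2n^{-2}$. Also $E\max_{i\le j}Y_i^\theta\le C\sqrt L$, and $\gamma$ is increasing with $\gamma(r)>0$. By (16) and (13),
$$\mathcal T_\theta(\text{near})\le\frac{4}{n\sigma\sqrt\theta},\qquad\mathcal T_\theta(\text{far})\le C\sqrt L .$$
It follows that $g_n\le C\sqrt L$ and, by (11), that $\tilde w_j-w_j=o(L^{-1/2})$. For $j=\lceil(1+\epsilon)n\rceil$, (15) and (22) now give
$$w_j-w(T)\ge c\epsilon L^{-1/2}-o(L^{-1/2}),$$
which is positive for large $n$. ∎

The next result shows that the factor $1-\epsilon$ in (20) cannot be replaced by $1$ on any torus. It is the multi-dimensional counterpart of the main conclusion of [2].

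**THEOREM 4.5.** *Let $D=\mathbb T^d$ with $d\ge1$ fixed, and let the prior satisfy (1) and (2). There is a deterministic sequence $t_1,t_2,\dots$ such that the sets $T_n=\{t_1,\dots,t_n\}$ satisfy*
$$\limsup_{n\to\infty}\,e(T_n)/\bar e_n<1 .$$

The proof is in the appendix. For rough priors on the torus and large $d$, Theorems 4.3 and 4.5 together give
$$1\le\limsup_{n\to\infty}\frac{e(T_n)}{e_n^*}<\limsup_{n\to\infty}\frac{\bar e_n}{e_n^*}\le\frac1{1-e^{-c\sqrt d}} .$$

## Appendix

**PROOF OF THEOREM 4.1**

Define
$$V_z=\mu\{t:Z(t)>M_n+\sigma z\},\qquad G(z)=EV_z=P(Z(U_{n+1})-M_n>\sigma z).$$
The function $G$ is continuous and decreases to $0$. The variables $Z(U_i)+\sigma\xi_i$ are exchangeable and have no ties, so
$$G(z)\Phi(z)\le P(Z(U_{n+1})+\sigma\xi_{n+1}>M_n)=\int G(y)\varphi(y)\,dy=\frac1{n+1}.\tag{23}$$

*Step 1: reduction to $G$.* Let $T=\{t_1,\dots,t_n\}$. Since $k\ge0$, Slepian's inequality gives
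$$P\Bigl(\max_TX\le u\Bigm| Z\Bigr)\ge\prod_{i=1}^n\Phi\Bigl(\frac{u-Z(t_i)}\sigma\Bigr).$$
The mean of the right side is unchanged if the same element of $\mathcal G$ is applied to all the $t_i$. Average over $\mathcal G$ and apply Jensen's inequality to obtain
$$P\Bigl(\max_TX\le u\Bigr)\ge E\exp\Bigl(n\int\log\Phi\Bigl(\frac{u-Z}\sigma\Bigr)d\mu\Bigr).$$

Let $F(u)=\int\Phi((u-Z)/\sigma)\,d\mu$, so that $P(M_n\le u\mid Z)=F(u)^n$, and put
$$\chi(z)=-\log(1-\Phi(z))-\Phi(z)\ge0.$$
From $e^x-e^y\le e^x(x-y)$ and $\log F\le F-1$ we get
$$P(M_n\le u)-P\Bigl(\max_TX\le u\Bigr)\le nE\Bigl[\mathbf 1\{M_n\le u\}\int\chi\Bigl(\frac{Z-u}\sigma\Bigr)d\mu\Bigr].$$
Integration over $u$ gives the first of the relations
$$w(T)-\tilde w_n\le n\sigma\int G\chi\,dz,\qquad\tilde w_{n+1}-\tilde w_n=\sigma\int G\Phi\,dz.\tag{24}$$
The second holds because its left side is $E(Z(U_{n+1})-M_n+\sigma\xi_{n+1})^+$.

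*Step 2: the gradient of $Z$ near the level $M_n$.* Put $R(t,s)=\operatorname{Cov}(-\Delta Z(t),Z(s))$. An invariant covariance on $D$ is diagonal in an eigenbasis of $\Delta$, so $R$ is positive semidefinite. By invariance and Green's formula, $R(t,t)=E|\nabla Z(t)|^2\le d\kappa$. Hence $|R|\le d\kappa$.

Let $h$ be smooth and nondecreasing, with $h'$ of compact support. Let $U^*$ be the point $U_i$ at which $M_n$ is attained. We apply Green's formula on $D$, and then Gaussian integration by parts with $t$ and the $U_i$ fixed:
$$\begin{aligned}E\int|\nabla Z|^2h'(Z-M_n)\,d\mu&=E\int(-\Delta Z)\,h(Z-M_n)\,d\mu\\&=E\int\bigl(R(t,t)-R(t,U^*)\bigr)h'(Z(t)-M_n)\,\mu(dt)\\&\le2d\kappa\,E\int h'(Z-M_n)\,d\mu .\end{aligned}$$
The constant here does not depend on $n$. By the Cauchy–Schwarz inequality,
$$E\int|\nabla Z|\,h'(Z-M_n)\,d\mu\le\sqrt{2d\kappa}\;E\int h'(Z-M_n)\,d\mu .$$
By the coarea formula, the left side equals $E\int h'(y)\,\mu^+\{Z>M_n+y\}\,dy$. Almost all level sets of $Z$ are smooth, so (6) applies. Letting $h'$ increase to the indicator of $(\sigma z,\sigma z')$, we obtain
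$$G(z)-G(z')\ge\frac{c\sigma}{\sqrt\kappa}\int_z^{z'}E\bigl[V_yJ(V_y);\ 0<V_y\le\tfrac12\bigr]dy,\qquad z<z'.\tag{25}$$

*Step 3: decay of $G$.* Let $B=c_1a$, where $c_1\le1/4$ will be chosen below, and let $m=n\Phi(-B)$. Then
$$n/m\le Ce^{B^2}\le Ce^{L/16}$$
with an absolute constant $C$.

Given $Z$ and $v\in(0,1)$, choose $q$ with $\mu\{Z>q\}\le v\le\mu\{Z\ge q\}$. If $Z(U_i)\ge q$ and $\xi_i\ge-z$ for some $i\le n$, then $V_z\le v$. For $z\ge-B$ we therefore have $P(V_z>v)\le e^{-mv}$, and so
$$G(z)\le\frac1m,\qquad E[V_z;V_z>v]\le\Bigl(v+\frac1m\Bigr)e^{-mv}\le\frac2me^{-mv/2}.\tag{26}$$

For $j\ge0$ put
$$z_j=\inf\{z\ge-B:G(z)\le2^{-j}/m\},\qquad v_j=2(j+3)/m.$$
Thus $z_0=-B$. Let $N=\lfloor n^{1/4}\rfloor$. If the absolute constant $n_0$ is large enough, then $m\ge1$, $N\ge\log n$, and $v_j\le n^{-1/2}\le1/2$ for all $j\le N$. For these $j$,
$$J(v_j)\ge c\sqrt L\;n^{1/d}(j+1)^{-1/d}.$$

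If $z_j\le z<z_{j+1}$, then $G(z)>2^{-j-1}/m$, and (26) gives $E[V_z;V_z\le v_j]\ge2^{-j-2}/m$. Inserting this in (25) and using (17), we find
$$z_{j+1}-z_j\le\frac{C\sqrt\kappa}{\sigma J(v_j)}\le\frac{C_2(j+1)^{1/d}}a,\qquad j\le N,\tag{27}$$
where $C_2$ does not depend on $c_1$.

Now take $c_1=\min(1/4,\,1/(40C_2))$ and $j_0=\lfloor10B^2\rfloor$. Then $j_0\le L\le\min(d,N)$. Since $d^{1/d}\le2$, (27) gives
$$z_{j_0}\le-B+20C_2B^2/a\le-B/2.$$
It also gives $z_j\le C_2j^2$ for $j\le N$. Writing $z_+=\max(z,0)$, we conclude that
$$n\int_{z_{j_0}}^{z_N}G(z)(1+z_+^2)\,dz\le Ce^{B^2}\sum_{j\ge j_0}2^{-j}(j+1)^5\le Ce^{-B^2}.$$

For $z\ge z_N$ we have $G(z)\le2^{-N}$. Moreover, given $U_1$ and $U_{n+1}$, the variable $Z(U_{n+1})-Z(U_1)-\sigma\xi_1$ is centered normal with variance at most $\pi^2\kappa+\sigma^2\le Cn^3\sigma^2$. Hence $G(z)\le e^{-cz_+^2/n^3}$. The geometric mean of these two bounds shows that the range $z\ge z_N$ contributes at most $Cn^62^{-N/2}\le C/n\le Ce^{-B^2}$. Altogether,
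$$n\int_{-B/2}^\infty G(z)(1+z_+^2)\,dz\le Ce^{-B^2}.\tag{28}$$

*Step 4: conclusion.* We have $\chi(z)\le C(1+z_+^2)$ for all $z$, and $\chi(z)\le\Phi(z)^2$ for $z\le0$. By (23) and (28),
$$n\int G\chi\,dz\le\int_{-\infty}^{-B/2}\Phi(z)\,dz+Ce^{-B^2}\le Ce^{-B^2/8}.$$
Since $\Phi\le2\varphi$ on $(-\infty,0]$, the same two estimates give $n\int G\Phi\,dz\le C$. In view of (24), these are (18) and (19). ∎

**PROOF OF THEOREM 4.5**

In this proof constants may depend on $d$, and $n$ is large. We use the splitting $X=Z+W$ of Lemma 4.2, so that $\rho$ is of order $n^{-1/d}$ and $\sigma$ is of order $n^{-H/d}$. Lemma 4.2(d) and concavity give
$$w_{m+1}-w_m\le Cm^{-1-H/d},\qquad m\ge1.\tag{29}$$
We construct a stratified random sequence and show that almost every realization has the required property.

*Step 1: the sequence.* Let $\mathcal Q_l$ be the partition of $[0,1)^d$ into $2^{dl}$ dyadic cubes. Put $s_{-1}=0$ and $s_l=\sum_{j=0}^l2^{dj}$. For each $l\ge0$ and $Q\in\mathcal Q_l$, choose a uniform point $x_Q\in Q$ and a uniform label in $(s_{l-1},s_l)$, all independently. List the points in increasing order of their labels.

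Let $S_n$ be the set of points with label at most $n$, and let $\pi_Q=P(x_Q\in S_n)$. The cardinality of $S_n$ has mean $\sum_Q\pi_Q=n$ and variance at most $n$. For measurable $A$,
$$P(S_n\cap A=\emptyset)=\prod_Q\Bigl(1-\pi_Q\frac{\mu(A\cap Q)}{\mu(Q)}\Bigr),\qquad\sum_Q\pi_Q\frac{\mu(A\cap Q)}{\mu(Q)}=n\mu(A).\tag{30}$$

Choose $l$ with $s_l\le n<s_{l+1}$. Every $Q\in\mathcal Q_l$ has $\pi_Q=1$ and $1/n\le\mu(Q)\le C/n$. Put
$$\alpha(u)=\max_{Q\in\mathcal Q_l}\frac{\mu(\{X>u\}\cap Q)}{\mu(Q)} .$$
Since $1-x\le e^{-x-x^2/2}$ on $[0,1]$, the probability given $X$ that $S_n$ misses $\{X>u\}$ is at most $e^{-nV(u)-\alpha(u)^2/2}$. For pure random search it is $(1-V(u))^n\ge e^{-nV(u)}-1/n$. Integrating over $\min X\le u\le\max X$, we obtain
$$Ew(S_n)-w_n\ge E\int_{\min X}^{\max X}e^{-nV(u)}\bigl(1-e^{-\alpha(u)^2/2}\bigr)du-\frac Cn.\tag{31}$$

*Step 2: the mean gain.* Let $Z^*=\max_DZ$. By (12), convexity and Lemma 4.2(c), we have $\tilde w_n(Z,\sigma)-\tilde w_n(Z,0)\le C\sigma$. Together with Lemma 4.2(b) and (d), this gives
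$$\tilde w_n(Z,0)\le EZ^*\le E\max_DX\le\tilde w_n(Z,\sigma)+C\sigma\le\tilde w_n(Z,0)+C\sigma .$$
Consequently, each of the nonnegative variables
$$Z^*-\max_{i\le n}Z(U_i),\qquad E\bigl(\max_DX\bigm|Z\bigr)-Z^*,\qquad(M_n-Z^*)^+$$
has mean at most $C\sigma$. For the third, let $i$ maximize $Z(U_i)$ and use
$$(M_n-Z^*)^+\le(M_n-Z(U_i)-\sigma\xi_i)+\sigma|\xi_i|.$$

By Markov's inequality, there is a constant $K$ such that, with probability at least $1/2$, all three conditional means given $Z$ are at most $K\sigma$. Fix such a $Z$, and let $A=\{Z\ge Z^*-2K\sigma\}$.

- The first bound shows that some $U_i$, $i\le n$, lies in $A$ with probability at least $1/2$. Thus $\mu(A)\ge1/(2n)$.
- The second bound gives $E\max_AW\le3K\sigma$. By (7), $E(W(s)-W(t))^2\ge\sigma^2$ when $|s-t|\ge\rho$. If $A$ contains $j$ points at mutual distances at least $\rho$, then Sudakov's inequality [5] gives $E\max_AW\ge c\sigma\sqrt{\log j}$, so $j\le C$. Hence $A$ meets at most $C$ cubes of $\mathcal Q_l$. One of them, say $Q$, has $\mu(A\cap Q)\ge c\mu(Q)$.
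- The third bound shows that $F(u)^n\ge1/2$ for $u\ge Z^*+2K\sigma$, with $F$ as in the previous proof. For such $u$, $E(nV(u)\mid Z)=n(1-F(u))\le1$.

Let $Z^*+2K\sigma\le u\le Z^*+3K\sigma$. The fraction of $Q$ on which $X>u$ has conditional mean at least $c\,\Phi(-5K)=:2c_2$. So $\alpha(u)\ge c_2$ with conditional probability at least $c_2$. On the other hand, $nV(u)>2/c_2$ with conditional probability at most $c_2/2$.

With conditional probability at least $c_2/2$, therefore, both $\alpha(u)\ge c_2$ and $nV(u)\le2/c_2$. On this event $\min X\le u\le\max X$ for large $n$, and the integrand in (31) is at least $c$. Since $1/n=o(\sigma)$, we conclude that
$$Ew(S_n)\ge w_n+c\,n^{-H/d}.\tag{32}$$

*Step 3: a deterministic realization.* The Efron–Stein inequality [5] gives
$$\operatorname{Var}w(S_n)\le\sum_QE\delta_Q^2,\qquad \delta_Q=w(S_n)-w(S_n\setminus\{x_Q\}).$$
With $E_X$ denoting the mean over $X$ alone,
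$$\delta_Q=\mathbf 1\{x_Q\in S_n\}\;E_X\int_{\min X}^{\infty}\mathbf 1\{X(x_Q)>u\}\,\mathbf 1\{X\le u\text{ on }S_n\setminus\{x_Q\}\}\,du .$$
By (30), the set $S_n\setminus\{x_Q\}$ misses a union $A\cup A'$ with probability at most
$$e^{1-n\mu(A\cup A')}\le e\cdot e^{-n\mu(A)/2}e^{-n\mu(A')/2}.$$
Express $\delta_Q^2$ by means of two independent copies of $X$, apply this bound, and use the invariance of $X$. The result is
$$E\delta_Q^2\le e\,\pi_Q\Bigl(E\int_{\min X}^{\infty}V(u)e^{-nV(u)/2}du\Bigr)^2.$$

Put $m=\lfloor n/4\rfloor$. Where $V\le1/2$ we have $e^{-nV/2}\le(1-V)^m$. So the expression in parentheses is at most $w_{m+1}-w_m+Ce^{-n/4}$. By (29),
$$\operatorname{Var}w(S_n)\le Cn^{-1-2H/d}.$$

Now apply Chebyshev's inequality and the Borel–Cantelli lemma along the squares. Together with (32), they show that almost surely $|S_{i^2}|/i^2\to1$ and
$$w(S_{i^2})\ge w_{i^2}+c\,i^{-2H/d}\quad\text{for all large }i .$$
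Fix a realization with these properties, and let $T_n$ consist of its first $n$ points. Let $i$ be the largest integer with $|S_{i^2}|\le n$. Then $S_{i^2}\subset T_n$ and $i^2/n\to1$. By (29), $w_n-w_{i^2}=o(n^{-H/d})$. Thus, for large $n$,
$$e(T_n)\le\bar e_n-c\,n^{-H/d}.$$
Since $\bar e_n\le Cn^{-H/d}$ by Lemma 4.2(d), the theorem follows. ∎

## References

1. Al-Mharmah, H. and Calvin, J. (1996), Optimal random non-adaptive algorithm for optimization of Brownian motion, *Journal of Global Optimization* 8: 81–90.
2. Al-Mharmah, H. and Calvin, J. (1999), Comparison of one-dimensional composite and non-composite passive algorithms, *Journal of Global Optimization* 15: 169–180.
3. Bakry, D. and Ledoux, M. (1996), Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, *Invent. Math.* 123: 259–281.
4. Bergstra, J. and Bengio, Y. (2012), Random search for hyper-parameter optimization, *J. Mach. Learn. Res.* 13: 281–305.
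5. Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press, Oxford.
6. Calvin, J. (1996), Asymptotically optimal non-adaptive algorithms for minimization of Brownian motion, in *The Mathematics of Numerical Analysis*, Lectures in Applied Mathematics, Vol. 32, American Mathematical Society.
7. Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), Comparison and anti-concentration bounds for maxima of Gaussian random vectors, *Probab. Theory Related Fields* 162: 47–70.
8. Cordero-Erausquin, D., McCann, R. J. and Schmuckenschläger, M. (2001), A Riemannian interpolation inequality à la Borell, Brascamp and Lieb, *Invent. Math.* 146: 219–257.
9. Hoehner, S. and Kur, G. (2025), On the optimality of random partial sphere coverings in high dimensions, arXiv:2501.10607.
10. Liggett, T. M. (1978), Random invariant measures for Markov chains, and independent particle systems, *Z. Wahrsch. Verw. Gebiete* 45: 297–313.
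11. Mönch, C. (2026), Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion, arXiv:2607.21374.
12. Pronzato, L. and Zhigljavsky, A. (2026), Optimal random quantisers for spherically symmetric distributions, arXiv:2610.11772.
13. Ritter, K. (1990), Approximation and optimization on the Wiener space, *J. Complexity* 6: 337–364.
14. Schoenberg, I. J. (1938), Metric spaces and completely monotone functions, *Ann. of Math.* 39: 811–841.
15. Slepian, D. (1962), The one-sided barrier problem for Gaussian noise, *Bell System Tech. J.* 41: 463–501.
16. Zador, P. L. (1982), Asymptotic quantization error of continuous signals and the quantization dimension, *IEEE Trans. Inform. Theory* 28: 139–149.
17. Zhigljavsky, A. (1991), *Theory of Global Random Search*, Kluwer Academic Publishers, Dordrecht.
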